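# Convex loss functions for censored quantiles

Claude

*Autonomous unpublished manuscript*

**Abstract**

A quantile of a right-censored response can be estimated by minimizing a convex, inversely weighted check function, once an estimate of the censoring law has been plugged in. We ask which other convex losses would do, and whether a convex loss with finitely many extra parameters can estimate the censoring law by itself. We consider a bounded response and independent censoring. If the censoring law is known, every Fisher consistent loss that is convex in the fitted value is a multiple of the weighted check function plus an affine term. If the law belongs to an analytic one-parameter family, with hazard increasing in the parameter, the answer depends on the dimension $r$ of the linear span of the reciprocal censoring survival functions. Among convex losses with twice continuously differentiable, nondegenerate risk, at least $r+1$ parameters are needed, and $2r-1$ suffice when $r$ is finite. Exponential censoring with unknown rate therefore admits no such loss. Lomax censoring with known shape $\alpha$ and unknown scale admits one if and only if $\alpha$ is an integer, and the least number of parameters is then $\alpha+2$. Without convexity, two parameters suffice for all these families.

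*Keywords and Phrases:* Check function, convex M-estimation, elicitation complexity, Fisher consistency, inverse probability weighting, survival analysis.

## 1 Introduction

Much of the appeal of quantile regression comes from the convexity of the check function of Koenker and Bassett (1978). Convexity makes the estimator easy to compute, and it reduces the asymptotic theory to a pointwise expansion of the criterion; see Haberman (1989), Niemiro (1992) and Kato (2009).

Under right censoring the check function must be corrected. The corrections of Powell (1986), De Backer et al. (2019) and Jonkers et al. (2026) are not convex. Bang and Tsiatis (2002) keep convexity by weighting the whole check function with the inverse probability of being uncensored. Bücher et al. (2014), following El Ghouch and Van Keilegom (2009), attach this weight only to the indicator inside the check function, and they fit a single-index model with the resulting loss. Their proofs rest on its convexity, and one of their main difficulties is that the weight has to be estimated beforehand. It is natural to ask whether that preliminary step can be avoided. Could one add a few parameters to the loss, keep it jointly convex, and let a single minimization find both the quantile and the censoring law? Could this at least be done for the exponential censoring used in their simulations, where only a rate is unknown?

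For complete data, the consistent losses for a quantile are known; see Thomson (1979), Gneiting (2011) and, for the role of convexity, Steinwart et al. (2014). The least number of parameters of a loss from whose minimizer a functional can be recovered is called its elicitation complexity (Frongillo and Kash, 2021). For continuous real-valued functionals on a finite sample space, Finocchiaro and Frongillo (2018) show that a consistent one-parameter loss can essentially always be chosen convex. General lower bounds on the dimension of convex losses are due to Ramaswamy and Agarwal (2016) and Finocchiaro et al. (2021). These bounds count the linear constraints that first-order optimality places on the distribution. In our problem two estimating equations identify both the quantile and the censoring parameter, so such a count cannot go beyond two. To our knowledge, the questions above have not been considered.

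In this paper, we study them for a bounded response and independent censoring. For a known censoring law, we show that the loss of Bücher et al. (2014) is the only consistent loss that is convex in the fitted value, up to a factor and an affine term. For an analytic one-parameter family with ordered hazards, we show that a regular convex loss exists exactly when the inverse probability weights span a finite-dimensional space. Here "regular" is a smoothness and curvature condition on the risk, which the check function satisfies. Proportional odds censoring then needs exactly three parameters, while no finite number is enough for proportional hazards censoring. Two parameters suffice in both cases if convexity is dropped. The lower bound comes from a second-order argument based on the symmetry of the Hessian. We do not know whether it holds without regularity.

Section 2 introduces the model and the class of losses. The results are stated in Section 3 and applied to common censoring families in Section 4. Appendix A proves them, using the lemmas collected in Appendix B.

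## 2 Model and loss functions

Fix $\tau\in(0,1)$ and $T<\infty$. The response $Y$ takes values in $(0,T]$; an unbounded response may be truncated at $T$, which does not change the quantiles below $T$. The censoring variable $C$ is independent of $Y$ and has a continuous, positive hazard $\eta$ on $[0,T]$. We write

$$\bar G(z)=\Pr(C\ge z)=\exp\Big(-\int_0^z\eta\Big),\qquad w=1/\bar G,$$

and we observe $Z=\min(Y,C)$ and $\Delta=\mathbb 1(Y\le C)$. For integrable $\varphi$,

$$\begin{gathered}\mathbb E[\Delta\varphi(Z)\mid Y=y]=\varphi(y)\bar G(y),\qquad \mathbb E[(1-\Delta)\varphi(Z)\mid Y=y]=\int_0^y\varphi\eta\bar G,\\ \mathbb E\Big[\int_0^Z\varphi\;\Big|\;Y=y\Big]=\int_0^y\varphi\bar G.\end{gathered}\tag{2.1}$$

Covariates are left out of the notation. A local fit like that of Bücher et al. (2014) is a kernel-weighted sum of one fixed loss, and the law of $Y$ may be read as its conditional law given the index.

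A *loss with $k$ parameters* is a real function $L(\theta;z,\delta)$, where $\theta$ ranges over a convex set $\Theta\subset\mathbb R^k$, together with a read-out map $\psi:\Theta\to[0,T]$. We assume that $L(\theta;\cdot,\delta)$ is integrable on $[0,T]$ for all $\theta$ and $\delta\in\{0,1\}$. Nothing is assumed about $\psi$. The loss is *convex* if each $L(\cdot;z,\delta)$ is convex.

Let $\mathcal F$ be the set of positive $C^\infty$ densities on $[0,T]$. A loss is *consistent* for a given censoring law if, whenever $Y$ has a density in $\mathcal F$, the risk $\mathbb E L(\theta;Z,\Delta)$ has a minimizer and $\psi$ maps every minimizer to a $\tau$-quantile of $Y$. It is *fully consistent* if this holds for every law of $Y$ on $(0,T]$. The basic example is the loss of Bücher et al. (2014),

$$L(t;z,\delta)=\delta w(z)(t-z)^++\tau(z-t),\qquad \psi(t)=t.\tag{2.2}$$

Up to a term free of $t$, its conditional mean given $Y=y$ is $\rho_\tau(y-t)$, where $\rho_\tau(u)=u\{\tau-\mathbb 1(u<0)\}$.

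When the censoring law is unknown, we index it by $\lambda$ in a compact interval $\Lambda$ of positive length and assume the following.

**(G)** The hazard $\eta_\lambda(z)$ is real analytic in a neighborhood of $\Lambda\times[0,T]$. On $\Lambda\times[0,T]$, both $\eta_\lambda$ and $\partial_\lambda\eta_\lambda$ are positive.

The quantity that governs our results is

$$r=\dim\operatorname{span}\{w_\lambda:\lambda\in\Lambda\}\in\{2,3,\dots,\infty\},$$

where the $w_\lambda$ are regarded as functions on $[0,T]$. We have $r\ge2$ because these functions are distinct and all equal $1$ at the origin.

For $\chi\in C^\infty[0,T]$, put $L_\delta^\chi(\theta)=\int_0^T\chi(z)L(\theta;z,\delta)\,dz$. We call the loss *regular* if the following conditions hold on some set $U\subset\Theta$ that is open in $\mathbb R^k$.

**(R1)** All the functions $L_\delta^\chi$ are twice continuously differentiable on $U$.

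**(R2)** For at least one pair $(f,\lambda)\in\mathcal F\times\Lambda$, the risk has a minimizer in $U$ at which its Hessian is nonsingular.

Condition (R1) concerns averages of the loss, so the loss itself may have kinks. Condition (R2) is the usual curvature condition for asymptotic normality of convex M-estimators. The loss (2.2) satisfies both.

## 3 Main results

We begin with a known censoring law and a loss parametrized by the fitted value. No regularity is needed here.

**Theorem 3.1.** *Fix the censoring law, and let $\Theta=(0,T)$ and $\psi(t)=t$. A convex loss is consistent if and only if there are $\kappa>0$ and integrable functions $a,b$ such that, for almost every $z$ and all $\delta$ and $t$,*

$$L(t;z,\delta)=\kappa\big\{\delta w(z)(t-z)^+-a(z,\delta)\,t\big\}+b(z,\delta),$$

*where $\mathbb E[a(Z,\Delta)\mid Y=y]=\tau$ for almost every $y$.*

The choice $a=\tau\delta w(z)$ gives the loss of Bang and Tsiatis (2002). The choice $a=\tau$ gives (2.2), and it is the only one for which the slope at $t<z$ does not depend on the observation. In every case the slope at an uncensored observation jumps by $\kappa w(z)$, so the loss determines the censoring law. An unknown censoring law thus calls for a richer parametrization.

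**Theorem 3.2.** *Suppose that (G) holds. If a regular convex loss with $k$ parameters is consistent for every $\lambda\in\Lambda$, then $k\ge r+1$. In particular, no such loss exists if $r=\infty$.*

The proof finds curves in $\Theta$ along which the quantile moves while the gradient of $L(\cdot;z,\delta)$ stays fixed, except for a jump when the quantile passes an uncensored $z$. As functions of $z$, the components of this jump span a finite-dimensional space containing $w_\lambda$. Symmetry of the Hessian then shows that $\lambda$ can be varied without changing that space.

The next theorem shows that the condition $r<\infty$ is also sufficient.

**Theorem 3.3.** *Suppose that (G) holds and that $r<\infty$. Then there is a regular convex loss on $\mathbb R^{2r-1}$ that is fully consistent for every $\lambda\in\Lambda$.*

The construction uses two familiar devices from optimization, exact penalties (Han and Mangasarian, 1979) and convexification by a quadratic term (Bertsekas, 1979). They are applied to a vector of moments of the data, and the loss is obtained by convex conjugation.

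Finally, the obstruction in Theorem 3.2 disappears when convexity alone is given up.

**Proposition 3.4.** *Suppose that (G) holds. Whatever the value of $r$, there is a regular, nonconvex loss with two parameters that is fully consistent for every $\lambda\in\Lambda$.*

This loss uses a censoring martingale correction in the spirit of Robins and Rotnitzky (1992).

## 4 Examples

Let $k^*$ be the least number of parameters of a regular convex loss that is consistent for every $\lambda\in\Lambda$, with $k^*=\infty$ if there is none.

**Corollary 4.1.** *Let $\Lambda\subset(0,\infty)$, and let $A$ be a known function, analytic near $[0,T]$, with $A(0)=0$ and $A'>0$.*

*(i) (Proportional hazards.) If $\bar G_\lambda=\exp(-\lambda A)$, then $k^*=\infty$.*

*(ii) (Proportional odds.) If $\bar G_\lambda=1/(1+\lambda A)$, then $k^*=3$.*

*(iii) (Lomax.) If $\bar G_\lambda(z)=(1+\lambda z)^{-\alpha}$ with known $\alpha>0$, then $k^*=\alpha+2$ when $\alpha$ is an integer, and $k^*=\infty$ otherwise.*

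Part (i) covers exponential censoring, however short the interval of possible rates. In that model no regular convex loss can absorb the plug-in step of Bücher et al. (2014) and remain exactly consistent.

For $\bar G_\lambda(z)=1/(1+\lambda z)$, the three-parameter loss is

$$L(u_1,u_2,v;z,\delta)=\delta\,(u_1+u_2z-e^{\beta z})^+-\tau u_1-(1-\delta)v+\delta z\,\Psi(u_1,u_2,v).$$

Here $\Psi$ is the convex conjugate of

$$\tfrac{\varepsilon}{2}\|\mu\|^2+\tfrac{K_2}{2}\nu^2+K_1|\mu_1+\nu\mu_2|,\qquad \|\mu\|\le B,\ \nu\in\mathbb R,$$

and the constants are those of Lemma B.5. The read-out is the length of $\{z\in[0,T]:u_1+u_2z>e^{\beta z}\}$.

This loss expresses a two-step estimator as one convex minimization. Indeed, let $\hat\lambda=\sum_i(1-\Delta_i)/\sum_i\Delta_iZ_i$. If $\hat\lambda\in\Lambda$ and the empirical version of the vector $\mu$ in (B.8) exists and has norm less than $B$, the consistency argument of Lemma B.5 applies to the empirical law. The read-out then minimizes the sum of the losses (2.2) with weight $w_{\hat\lambda}$.

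## Appendix A: Proofs of the main results

*Proof of Theorem 3.1.* A loss of the stated form has conditional mean $\kappa\rho_\tau(y-t)$ plus a term free of $t$, so it is consistent.

Conversely, let $L$ be convex and consistent. Write $L'$ for its right derivative in $t$, and put

$$D(t,y)=\bar G(y)L'(t;y,1)+\int_0^yL'(t;z,0)\eta(z)\bar G(z)\,dz.$$

The convex function $L_0^1+L_1^1$ is differentiable on some countable dense set $\mathcal T\subset(0,T)$. At $t\in\mathcal T$ the left and right derivatives of $L$ agree for almost every $z$. Hence the risk under $f\in\mathcal F$ has derivative $\int fD(t,\cdot)$ at $t$.

Choose $f\in\mathcal F$ with quantile $t$. If $h$ is smooth and $\int h(y)\{\mathbb 1(y\le t)-\tau\}\,dy=0$, then for small $\varepsilon$ the density proportional to $f+\varepsilon h$ also has quantile $t$. Thus $\int hD(t,\cdot)=0$, and it follows that

$$D(t,y)=\kappa(t)\{\mathbb 1(y\le t)-\tau\}\quad\text{for almost every }y.$$

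For $s<t$ in $\mathcal T$, convexity gives $D(s,\cdot)\le D(t,\cdot)$. Taking $y<s$ gives $\kappa(s)\le\kappa(t)$, and taking $y>t$ gives the reverse inequality. So $\kappa$ is constant. Taking $s<y<t$ shows that $\kappa\ge0$, and $\kappa\neq0$ because the risk is not constant.

The difference $D(t,y)-D(s,y)=\kappa\mathbb 1(s<y\le t)$ is a sum of two nonnegative terms. Letting $y\uparrow T$ shows that the integral term vanishes identically. Therefore, for almost every $z$ and all $s<t$ in $\mathcal T$,

$$L'(t;z,\delta)-L'(s;z,\delta)=\kappa\,\delta w(z)\mathbb 1(s<z\le t).$$

By right continuity, $L'(t;z,\delta)=\kappa\{\delta w(z)\mathbb 1(z\le t)-a(z,\delta)\}$ for all $t$ and some integrable $a$. Integration in $t$ gives the form of $L$, and the formula for $D$ gives the condition on $a$. □

*Proof of Theorem 3.2.* Lemmas B.1 and B.4 provide an integer $d\le k$, an open set $S$ of points $s=(x,\lambda)\in\mathbb R^d\times\Lambda$, and an open interval $J\subset(0,T)$. They also provide $C^1$ maps $\theta,p^\chi:S\to\mathbb R^k$, where $p^\chi$ depends linearly on $\chi\in C_c^\infty(J)$, vectors $c(s)$, and subspaces $E(s)$ of dimension $k-d$ that are spanned by $C^1$ sections. These objects satisfy

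$$\mathbb R^k=\operatorname{span}\{\partial_{x_1}\theta,\dots,\partial_{x_d}\theta\}\oplus E,\tag{A.1}$$

$$c^Tp^\chi=\int\chi w_\lambda,\qquad p^\chi\perp E,\tag{A.2}$$

$$(\partial_\omega\theta)^T\partial_\zeta p^\chi=(\partial_\zeta\theta)^T\partial_\omega p^\chi\quad\text{for all directions }\omega,\zeta.\tag{A.3}$$

Pass to an open subset of $S$ on which the rank $d'$ of $\chi\mapsto p^\chi(s)$ is maximal and on which $p^{\chi_1},\dots,p^{\chi_{d'}}$ form a basis of the range, for fixed $\chi_1,\dots,\chi_{d'}$. By (A.2), $d'\le d$. By (A.1), there is a unique vector field $\zeta$ with $\lambda$-component $1$ such that $\partial_\zeta\theta\in E$, and it is continuous. We claim that

$$p^\chi(s)=0\quad\Longrightarrow\quad\partial_\zeta p^\chi(s)=0.\tag{A.4}$$

To see this, differentiate the identity $e^Tp^\chi=0$, where $e$ is a $C^1$ section of $E$. Since $p^\chi(s)=0$, every directional derivative of $p^\chi$ at $s$ is orthogonal to $E(s)$. Then (A.3) gives

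$$(\partial_{x_i}\theta)^T\partial_\zeta p^\chi=(\partial_\zeta\theta)^T\partial_{x_i}p^\chi=0.$$

So $\partial_\zeta p^\chi(s)$ is orthogonal to both summands in (A.1), which proves (A.4).

By Peano's theorem, $\zeta$ has an integral curve $s(\lambda)$, defined on an open interval $\Lambda'$. Fix $\chi$ and write $p^\chi=\sum_ib_i(\lambda)p^{\chi_i}$ along this curve; the coefficients $b_i$ are $C^1$. For $\lambda_0\in\Lambda'$, apply (A.4) at $s(\lambda_0)$ to the test function $\chi-\sum_ib_i(\lambda_0)\chi_i$. This gives $\sum_ib_i'(\lambda_0)p^{\chi_i}=0$, so the $b_i$ are constant. By (A.2),

$$\int\chi w_\lambda=\sum_{i=1}^{d'}b_i\int\chi_iw_\lambda\qquad(\lambda\in\Lambda').$$

As $\chi$ was arbitrary, a linear combination of these $w_\lambda$ that is orthogonal to $\chi_1,\dots,\chi_{d'}$ vanishes on $J$. Their restrictions to $J$ therefore span a space of dimension at most $d'$. Equivalently, every determinant $\det\{w_{\lambda_i}(z_j)\}$ of order $d'+1$ vanishes for $\lambda_i\in\Lambda'$ and $z_j\in J$. By analyticity it vanishes for all $\lambda_i\in\Lambda$ and $z_j\in[0,T]$. Hence $r\le d'\le d$.

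If $d=k$, then $E=\{0\}$ and $\theta$ is constant along the curve. Lemma B.4(iii) and the same analytic continuation then give $r=1$, which is impossible. Thus $r\le d\le k-1$. □

*Proof of Theorem 3.3.* Choose a basis $\phi=(\phi_1,\dots,\phi_r)^T$ among the $w_\lambda$, and write $w_\lambda=\gamma(\lambda)^T\phi$. Evaluation at $r$ suitable points shows that $\gamma$ is analytic near $\Lambda$. Let a dot denote differentiation in $\lambda$. By (G), $\dot w_\lambda(z)/z$ is bounded and bounded away from zero on $\Lambda\times(0,T]$. Fix $\lambda_1\in\Lambda$ and set

$$M_0=\delta\dot w_{\lambda_1}(z),\qquad M=\phi(0)-\delta\phi(z),\qquad \nu=\mathbb EM/\mathbb EM_0.$$

By (2.1), uniformly over $\lambda\in\Lambda$ and all laws of $Y$, the mean $\mathbb EM_0$ is of exact order $\mathbb EY$, and $\|\mathbb EM\|=O(\mathbb EY)$. So the possible values of $\nu$ have compact closure $V$.

Since $\gamma(l)^TM=1-\delta w_l(z)$ for every $l$, there is $c_1>0$ such that

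$$\gamma(\lambda)^T\nu=0,\qquad \dot\gamma(l)^T\nu\le-c_1\quad(l\in\Lambda),\qquad\dot\gamma(\lambda_1)^T\nu=-1.$$

Thus the true $\lambda$ is the unique root of $l\mapsto\gamma(l)^T\nu$ in a slight enlargement of $\Lambda$, and this root is simple. By the implicit function theorem it is a smooth function of $\nu$ in a neighborhood of $V$.

The last of the three relations expresses one coordinate of $\nu$ through the others, so we may delete that coordinate from $M$ and $\nu$. After multiplying by a cutoff function, we obtain a smooth, compactly supported $\tilde\gamma:\mathbb R^{r-1}\to\mathbb R^r$ with $\tilde\gamma(\nu)=\gamma(\lambda)$. Lemma B.5 now applies with $j=r-1$. □

*Proof of Proposition 3.4.* Put $b_l=\partial_l\log w_l/\partial_l\eta_l$. For $(t,l)\in[0,T]\times\Lambda$, let $\psi(t,l)=t$ and

$$\begin{aligned}L(t,l;z,\delta)={}&(1-\tau)t+\int_0^z\{\tau-\mathbb 1(s<t)\}w_l(s)\{1-b_l(s)\eta_l(s)\}\,ds\\&+(1-\delta)\{\tau-\mathbb 1(z<t)\}w_l(z)b_l(z)+K\{\log w_l(z)-(1-\delta)\log\eta_l(z)\}.\end{aligned}$$

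By (2.1), its conditional mean given $Y=y$ under the true parameter $\lambda$ is

$$(1-\tau)t+\int_0^y\{\tau-\mathbb 1(s<t)\}\,\frac{w_l}{w_\lambda}\{1+b_l(\eta_\lambda-\eta_l)\}\,ds+K\int_0^y(\eta_l-\eta_\lambda\log\eta_l)\bar G_\lambda\,ds.$$

The factor $(w_l/w_\lambda)\{1+b_l(\eta_\lambda-\eta_l)\}$ equals $1$ at $l=\lambda$, and its $l$-derivative vanishes there by the choice of $b_l$. The first two terms therefore differ from $\rho_\tau(y-t)$ by at most $c_2y(l-\lambda)^2$. By (G), the last integral exceeds its value at $l=\lambda$ by at least $c_3y(l-\lambda)^2$. Here $c_2,c_3>0$ depend only on the censoring family.

For $K>c_2/c_3$, the minimizers of the risk are thus exactly the pairs $(q,\lambda)$ with $q$ a $\tau$-quantile. Condition (R1) holds in the open rectangle. For $f\in\mathcal F$ and interior $\lambda$, the risk grows quadratically around its minimizer, which gives (R2). By Theorem 3.2, the loss is not convex. □

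*Proof of Corollary 4.1.* All three families satisfy (G). In (i), the functions $e^{\lambda A}$ are linearly independent, so $r=\infty$. In (ii), $r=2$, and the bounds of Theorems 3.2 and 3.3 agree.

In (iii), $w_\lambda$ has Taylor coefficients $\binom\alpha i\lambda^i$ at the origin. By Vandermonde's determinant, $r=\alpha+1$ if $\alpha$ is an integer and $r=\infty$ otherwise. This gives the lower bounds. Let $\alpha$ be an integer. Since $(1+\lambda z)\eta_\lambda(z)=\alpha\lambda$, the identities (2.1) yield

$$\mathbb E(1-\Delta)=\lambda\,\mathbb E\{(\alpha-1+\Delta)Z\}.$$

Lemma B.5 therefore applies with $j=1$, $M=1-\delta$, $M_0=(\alpha-1+\delta)z$, and any smooth extension $\tilde\gamma$ of $\gamma$ with bounded first and second derivatives. It gives a loss with $r+1=\alpha+2$ parameters. □

## Appendix B: Auxiliary results for the proofs of Theorems 3.2 and 3.3

In Lemmas B.1–B.4, the loss is as in Theorem 3.2, and $\nabla$ denotes differentiation in $\theta$.

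By convexity, on a compact subset of $U$ the loss and its subgradients are bounded by an integrable function of $z$. Since $L_\delta^1$ is differentiable at each $\theta\in U$, the one-sided partial derivatives of $L(\cdot;z,\delta)$ agree at $\theta$ for almost every $z$. Thus $\nabla L(\theta;z,\delta)$ exists for almost every $z$, and $\nabla L_\delta^\chi=\int\chi\nabla L$. Convexity also gives

$$-\nabla^2L_\delta^{\chi'}\preceq\nabla^2L_\delta^{\chi}\preceq\nabla^2L_\delta^{\chi'}\qquad\text{whenever }|\chi|\le\chi'.\tag{B.1}$$

In particular, $\chi\mapsto L_\delta^\chi$ is continuous from the supremum norm to $C^2(U)$. For $h\in C^\infty[0,T]$, let $\bar h(z)=\int_z^Th$ and

$$R_\lambda^h=L_1^{h\bar G_\lambda}+L_0^{\bar h\eta_\lambda\bar G_\lambda}.$$

By (2.1), this is the risk when $h$ is the density of $Y$. The gradient $\nabla R_\lambda^h(\theta)$ is $C^1$ in $(\theta,\lambda)$. It has the form $\int h\xi$, where $\xi$ is an integrable vector function depending on $(\theta,\lambda)$.

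The second part of the first lemma is the first-order argument familiar from the elicitation literature; compare Finocchiaro et al. (2021).

**Lemma B.1.** *There are $d\le k$, an open set $S$ of points $s=(x,\lambda)\in\mathbb R^d\times\Lambda$, and densities $f_x=f_0+\sum_{i=1}^dx_ih_i\in\mathcal F$ with the following properties. The risk $R_\lambda^{f_x}$ has a unique minimizer $\theta(s)\in U$, with positive definite Hessian. Both $\theta(s)$ and the quantile $q(s)$ of $f_x$ are $C^1$. The space*

$$E(s)=\{e:e^T\nabla R_\lambda^h(\theta(s))=0\text{ for all }h\}$$

*has dimension $k-d$ and satisfies (A.1). The set $\mathcal C(s)$ of vectors $c$ such that*

$$c^T\nabla R_\lambda^h(\theta(s))=\int h(y)\{\mathbb 1(y\le q(s))-\tau\}\,dy\quad\text{for all }h\tag{B.2}$$

*is a translate of $E(s)$. A $C^1$ section passes through every element of $E(s)$, and likewise for $\mathcal C(s)$.*

*Proof.* Consider all pairs $(f,\lambda)$ as in (R2) with $\lambda$ interior to $\Lambda$. Such pairs exist by the implicit function theorem. For each of them, let $W=\{\nabla R_\lambda^h(\theta):h\in C^\infty[0,T]\}$, where $\theta$ is the minimizer. Choose a pair $(f_0,\lambda_0)$ for which $d=\dim W$ is maximal, and choose $h_1,\dots,h_d$ whose gradients form a basis of $W$. Since $\nabla R_{\lambda_0}^{f_0}(\theta)=0$, we may subtract multiples of $f_0$ to arrange that $\int h_i=0$.

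Near $(0,\lambda_0)$, the implicit function theorem gives a $C^1$ stationary point $\theta(s)$ with positive definite Hessian $H(s)$. It is the unique minimizer by convexity. The vectors $\nabla R_\lambda^{h_i}(\theta(s))$ remain independent, so by maximality they form a basis of $W(s)=E(s)^\perp$. Moreover,

$$\partial_{x_i}\theta=-H^{-1}\nabla R_\lambda^{h_i}.$$

Since $H^{-1}W\cap W^\perp=\{0\}$, this proves (A.1).

Suppose that $\nabla R_\lambda^h(\theta(s))=0$. For small $\varepsilon$, the point $\theta(s)$ also minimizes the risk under the density proportional to $f_x+\varepsilon h$. By consistency this density has quantile $\psi(\theta(s))=q(s)$, so the right-hand side of (B.2) vanishes. That linear functional of $h$ therefore factors through $h\mapsto\nabla R_\lambda^h(\theta(s))$, and $\mathcal C(s)$ is nonempty.

Finally, $E(s)$ and $\mathcal C(s)$ are determined by the $d$ independent linear equations for $h_1,\dots,h_d$. These equations have $C^1$ coefficients, which gives the sections. □

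Call a pair $\boldsymbol\chi=(\chi_0,\chi_1)$ of smooth functions *admissible at $s$* if $\chi_0$ vanishes near $T$ and $\chi_1$ vanishes near $q(s)$. Write $L^{\boldsymbol\chi}=L_0^{\chi_0}+L_1^{\chi_1}$, and let

$$N(s)=\bigcap_{\boldsymbol\chi\text{ admissible at }s}\ker\nabla^2L^{\boldsymbol\chi}(\theta(s)).$$

**Lemma B.2.** *For every $s\in S$, there is a direction $\omega$ with $\lambda$-component zero such that $\partial_\omega\theta\in\mathcal C(s)\cap N(s)$ and $\partial_\omega q>0$.*

*Proof.* By (A.1), some $c\in\mathcal C(s)$ has the form $\partial_\omega\theta$ with $\omega$ an $x$-direction. Extend $c$ to a $C^1$ section of $\mathcal C$ and differentiate (B.2) along $\omega$. At the point $s$,

$$c^T\nabla^2R_\lambda^h\,c=h(q)\,\partial_\omega q-\int h\,(\partial_\omega c)^T\xi.$$

The left-hand side is nonnegative for $h\ge0$. Taking $h$ to vanish near $q$ shows that $(\partial_\omega c)^T\xi\le0$ almost everywhere. But $\int f_x\xi=0$ and $f_x>0$, so $(\partial_\omega c)^T\xi=0$ almost everywhere. Hence

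$$c^T\nabla^2R_\lambda^h\,c=h(q)\,\partial_\omega q.\tag{B.3}$$

Since $c\ne0$, the choice $h=f_x$ gives $\partial_\omega q>0$.

If $\boldsymbol\chi$ is admissible, there is a smooth $h\ge0$ with $h(q)=0$, $|\chi_1|\le h\bar G_\lambda$ and $|\chi_0|\le\bar h\eta_\lambda\bar G_\lambda$. By (B.1), both matrices $\nabla^2R_\lambda^h\pm\nabla^2L^{\boldsymbol\chi}$ are positive semidefinite. By (B.3), their quadratic forms at $c$ sum to zero. So both annihilate $c$, and $c\in N(s)$. □

**Lemma B.3.** *After passing to an open subset, $S$ is a box in a $C^1$ coordinate system that has $q$ as one coordinate. This box is partitioned into parallel coordinate slices, called leaves, on which $\lambda$ is constant and the coordinate $q$ is free. The tangent space of a leaf consists of the $x$-directions $\omega$ with $\partial_\omega\theta\in N(s)$. If $s$ and $s'$ lie on the same leaf, then:*

*(i) $\nabla L(\theta(s);z,\delta)=\nabla L(\theta(s');z,\delta)$ for almost every $z$ if $\delta=0$, and for almost every $z$ not between $q(s)$ and $q(s')$ if $\delta=1$;*

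*(ii) $E(s)=E(s')$ and $\mathcal C(s)=\mathcal C(s')$;*

*(iii) $\theta(s')-\theta(s)\in N(s)$.*

*Proof.* Choose $s_1\in S$ with $\dim N(s_1)$ minimal. Finitely many admissible pairs determine $N(s_1)$. Let $\boldsymbol\chi^*$ be a nonnegative admissible pair that dominates their absolute values. By (B.1), the kernel of $\nabla^2L^{\boldsymbol\chi^*}(\theta(s_1))$ is $N(s_1)$.

For $s$ near $s_1$, the pair $\boldsymbol\chi^*$ is still admissible. The kernel of its Hessian contains $N(s)$ and has dimension at most $\dim N(s_1)\le\dim N(s)$. Hence, near $s_1$,

$$N(s)=\ker\nabla^2L^{\boldsymbol\chi^*}(\theta(s)).\tag{B.4}$$

Put $\Xi(s)=\nabla L^{\boldsymbol\chi^*}(\theta(s))$, and pass to an open set on which the $C^1$ map $s\mapsto(\Xi(s),\lambda)$ has constant rank. The leaves are the level sets of this map, and (B.4) identifies their tangent spaces. By Lemma B.2, the differential of $q$ does not vanish on these spaces. The constant rank theorem now gives the coordinates.

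Two points of a leaf are joined by a coordinate segment, along which $q$ is monotone. If $\boldsymbol\chi$ is admissible along this segment, then $\nabla L^{\boldsymbol\chi}(\theta)$ has derivative zero on it. Varying $\boldsymbol\chi$ proves (i).

At the center of the box, dominated convergence shows that $W$ has a basis $\nabla R_\lambda^{g_1},\dots,\nabla R_\lambda^{g_d}$ with all $g_i$ vanishing near $q$. Shrink the box so that these vectors remain a basis and the $g_i$ vanish on $q(S)$. The $d$ equations for $h=g_1,\dots,g_d$ determine $E(s)$ and $\mathcal C(s)$. By (i), they do not change along a leaf, which proves (ii).

Finally, the convex function $L^{\boldsymbol\chi^*}$ has the same gradient at $\theta(s)$ and $\theta(s')$. It therefore has that gradient at all points of $U$ on the segment between them. Its Hessian at $\theta(s)$ annihilates $\theta(s')-\theta(s)$, and (iii) follows from (B.4). □

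Fix $q^-<q^+$ in $q(S)$ and let $J=(q^-,q^+)$. Let $s^\pm$ be the point obtained from $s$ by changing the coordinate $q$ to $q^\pm$, and write $\theta^\pm=\theta(s^\pm)$. For $\chi\in C_c^\infty(J)$, define the $C^1$ map

$$p^\chi(s)=\nabla L_1^\chi(\theta^+)-\nabla L_1^\chi(\theta^-).$$

**Lemma B.4.** *(i) The relations (A.2) hold for every $c\in\mathcal C(s)$.*

*(ii) The symmetry relation (A.3) holds.*

*(iii) Suppose that $d=k$ and that $\theta$ is constant along a continuous curve $s(\lambda)=(x(\lambda),\lambda)$ in $S$. Then, for $\lambda$ in some open interval, the restrictions of the $w_\lambda$ to $J$ are proportional.*

*Proof.* (i) Put $h=\chi w_\lambda$. By Lemma B.3(i), the censored part of $\nabla R_\lambda^h$ is the same at $\theta^+$ and $\theta^-$. Therefore

$$p^\chi=\nabla R_\lambda^h(\theta^+)-\nabla R_\lambda^h(\theta^-).$$

By Lemma B.3(ii), both terms are orthogonal to $E(s)$, and (B.2) holds at $s^+$ and $s^-$ with the same $c$. Subtracting these two identities gives $c^Tp^\chi=\int h$.

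(ii) Let $P^\pm=\nabla L_1^\chi(\theta^\pm)$. The pair $(0,\chi)$ is admissible at $s^\pm$, and $\theta-\theta^\pm\in N(s^\pm)$ by Lemma B.3(iii). For every direction $\omega$ it follows that

$$(\theta-\theta^\pm)^T\partial_\omega P^\pm=(\theta-\theta^\pm)^T\nabla^2L_1^\chi(\theta^\pm)\,\partial_\omega\theta^\pm=0.$$

Consequently the functions $D^\pm=L_1^\chi(\theta^\pm)+(P^\pm)^T(\theta-\theta^\pm)$ satisfy $\partial_\omega D^\pm=(P^\pm)^T\partial_\omega\theta$, and so

$$\partial_\omega(D^+-D^-)=(p^\chi)^T\partial_\omega\theta.$$

Take constant directions $\omega,\zeta$. Mixed derivatives commute in the sense of distributions, and hence

$$0=\partial_\zeta\{(p^\chi)^T\partial_\omega\theta\}-\partial_\omega\{(p^\chi)^T\partial_\zeta\theta\}=(\partial_\zeta p^\chi)^T\partial_\omega\theta-(\partial_\omega p^\chi)^T\partial_\zeta\theta.$$

The second equality holds for $C^1$ maps, as one sees by mollifying $\theta$. The right-hand side is continuous, so it vanishes everywhere.

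(iii) When $d=k$, the map $x\mapsto\theta$ is a local diffeomorphism, so the leaves have dimension $\dim N(s)$. If this were at least $2$, a leaf would contain nearby points $s\ne s'$ with $q(s)=q(s')$. By Lemma B.3(i), the risk belonging to $s$ would also be stationary at $\theta(s')\ne\theta(s)$. This contradicts uniqueness of its minimizer. Thus $\dim N(s)=1$.

Along the curve, $\theta$ and $q=\psi(\theta)$ are constant, and hence so is $N$. By Lemma B.3(iii), all leaves meeting the curve are mapped into the single line $\theta+N$. Fix $\lambda_0$. Since $\psi(\theta(s))=q(s)$, the leaf through $s(\lambda_0)$ is mapped onto an open segment on which $\psi$ is injective. For $\lambda$ near $\lambda_0$, the points $\theta^\pm$ belonging to $s(\lambda)$ lie in this segment and have read-outs $q^\pm$. They therefore do not depend on $\lambda$, and neither does $p^\chi$.

The set $\mathcal C(s(\lambda))$ consists of one vector, which lies in the line $N$ by Lemma B.2. Part (i) now shows that the functionals $\chi\mapsto\int\chi w_\lambda$ are proportional. □

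The last lemma contains the construction behind the upper bounds.

**Lemma B.5.** *Suppose that (G) holds and that $w_\lambda=\gamma(\lambda)^T\phi$, where $\phi$ is a basis of the span and $r<\infty$. Let $M_0(z,\delta)\ge0$ and $M(z,\delta)\in\mathbb R^j$ be bounded and measurable. Let $\tilde\gamma:\mathbb R^j\to\mathbb R^r$ be smooth, with bounded first and second derivatives. Assume that, for some $c_0>0$, every $\lambda\in\Lambda$ and every law of $Y$ on $(0,T]$,*

$$\mathbb EM_0\ge c_0\,\mathbb EY,\qquad\tilde\gamma(\mathbb EM/\mathbb EM_0)=\gamma(\lambda).\tag{B.5}$$

*Then there is a regular convex loss on $\mathbb R^{r+j}$ that is fully consistent for every $\lambda\in\Lambda$.*

*Proof.* We first choose the constants. Take $B$ such that $\|\phi(0)-\bar G_\lambda(y)\phi(y)\|<c_0By$ for all $y\in(0,T]$ and $\lambda\in\Lambda$. Take $\beta>\max\eta_\lambda(z)$. For small $\varepsilon>0$, the function

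$$\sigma_{\lambda,\mu}(z)=\{e^{\beta z}-\varepsilon\mu^T\phi(z)\}/w_\lambda(z)$$

has a positive derivative on $[0,T]$ whenever $\lambda\in\Lambda$ and $\|\mu\|\le B$. Fix such an $\varepsilon$, and take $K_1>\max|\sigma_{\lambda,\mu}(z)|$.

On $\{\|\mu\|\le B\}\times\mathbb R^j$, define

$$\Gamma(\mu,\nu)=\tilde\gamma(\nu)^T\mu,\qquad\Omega_t(\mu,\nu)=\tfrac\varepsilon2\|\mu\|^2+\tfrac{K_2}2\|\nu\|^2+t\,\Gamma(\mu,\nu).$$

The Hessian of $\Gamma$ is bounded, and its $\mu\mu$-block is zero. For large $K_2$ we therefore have $\nabla^2\Omega_t\succeq(\varepsilon/2)I$ for all $|t|\le K_1$. Hence $\Omega=\max(\Omega_{K_1},\Omega_{-K_1})$ is strongly convex. Its conjugate

$$\Psi(u,v)=\sup_{\|\mu\|\le B,\ \nu\in\mathbb R^j}\{u^T\mu+v^T\nu-\Omega(\mu,\nu)\}$$

is finite, convex and differentiable on $\mathbb R^{r+j}$. If $\|\mu\|<B$ and $\Gamma(\mu,\nu)=0$, the supremum is attained at $(\mu,\nu)$ if and only if

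$$(u,v)\in\partial\Omega(\mu,\nu)=\{\nabla\Omega_t(\mu,\nu):|t|\le K_1\},\tag{B.6}$$

and in that case $\nabla\Psi(u,v)=(\mu,\nu)$. For $\theta=(u,v)$, define the convex loss

$$L(\theta;z,\delta)=\delta\{u^T\phi(z)-e^{\beta z}\}^+-\tau u^T\phi(0)-v^TM(z,\delta)+M_0(z,\delta)\Psi(u,v).\tag{B.7}$$

Let $\psi(\theta)$ be the Lebesgue measure of $\{z\in[0,T]:u^T\phi(z)>e^{\beta z}\}$.

*Consistency.* Fix $\lambda$, a law of $Y$ and a $\tau$-quantile $q$. Choose $\pi:[0,T]\to[0,1]$ equal to $1$ on $[0,q)$ and to $0$ on $(q,T]$, such that $\mathbb E[\Delta w_\lambda(Z)\pi(Z)]=\mathbb E\pi(Y)=\tau$. Put

$$\nu=\frac{\mathbb EM}{\mathbb EM_0},\qquad\mu=\frac{\tau\phi(0)-\mathbb E[\Delta\pi(Z)\phi(Z)]}{\mathbb EM_0}.\tag{B.8}$$

The numerator of $\mu$ equals $\mathbb E[\pi(Y)\{\phi(0)-\bar G_\lambda(Y)\phi(Y)\}]$. By (B.5), $\|\mu\|<B$ and $\Gamma(\mu,\nu)=\gamma(\lambda)^T\mu=0$.

Insert into (B.7) the two inequalities

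$$\{u^T\phi(z)-e^{\beta z}\}^+\ge\pi(z)\{u^T\phi(z)-e^{\beta z}\},\qquad\Psi(u,v)\ge u^T\mu+v^T\nu-\Omega(\mu,\nu),$$

and take expectations. By (B.8), the terms in $u$ and $v$ cancel. This leaves a lower bound on the risk that does not depend on $\theta$.

Equality in the second inequality means that $\theta=\nabla\Omega_t(\mu,\nu)$ for some $|t|\le K_1$, by (B.6). Then $u=\varepsilon\mu+t\gamma(\lambda)$ and

$$u^T\phi(z)-e^{\beta z}=w_\lambda(z)\{t-\sigma_{\lambda,\mu}(z)\}.\tag{B.9}$$

This function is positive to the left of $\psi(\theta)$ and negative to its right. Given this, the first inequality costs nothing exactly when, almost surely, $\pi(Y)=1$ on $\{Y<\psi(\theta)\}$ and $\pi(Y)=0$ on $\{Y>\psi(\theta)\}$.

The choice $t=\sigma_{\lambda,\mu}(q)$ meets both requirements, so the lower bound is attained. Every minimizer must then meet both, and therefore satisfies

$$\Pr\{Y<\psi(\theta)\}\le\tau\le\Pr\{Y\le\psi(\theta)\}.$$

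*Regularity.* Let $Y$ have a density in $\mathcal F$, and let $\theta^*$ be the minimizer just constructed, for which $|t|<K_1$. The $\mu$-component of $\nabla\Gamma$ is $\gamma(\lambda)\neq0$, so $\{\Gamma=0\}$ is locally a smooth hypersurface.

Consider the map $(\mu,\nu,t)\mapsto\nabla\Omega_t(\mu,\nu)$ on $\{\Gamma=0\}\times(-K_1,K_1)$. Its differential sends $(\omega,t')$, with $\omega\perp\nabla\Gamma$, to $\nabla^2\Omega_t\,\omega+t'\nabla\Gamma$. Taking the inner product with $\omega$ shows that this differential is injective. The map is thus a local diffeomorphism onto a neighborhood of $\theta^*$. By (B.6), $\Psi$ is smooth there, and the kernel of $\nabla^2\Psi(\theta^*)$ is spanned by $\nabla\Gamma$.

At $\theta^*$, the function (B.9) has a single zero $q\in(0,T)$, which is simple. The same holds for $u^T\phi(z)-e^{\beta z}$ when $\theta$ is near $\theta^*$. Integrating the first term of (B.7) against $\chi$, with $\delta=1$, therefore gives a smooth function with $u$-gradient $\int_0^{\psi(\theta)}\chi\phi$. This proves (R1).

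The Hessian of the risk at $\theta^*$ is $(\mathbb EM_0)\nabla^2\Psi$ plus a positive multiple of $\phi(q)\phi(q)^T$ in the $u$-block. The second term is positive on $\nabla\Gamma$, because $\gamma(\lambda)^T\phi(q)=w_\lambda(q)>0$. This proves (R2). □
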